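# MirrorFDP: Learning Discovery Thresholds under Unknown Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis features can greatly increase the number of discoveries in multiple testing, provided that a threshold can be learned from the p-values being tested. When the tests are correlated, the learner can mistake correlated noise for signal, and cross validation does not expose the mistake. We show that for one-sided Gaussian tests, thresholds can be learned safely from a single vector of p-values with no knowledge of the correlation. Our algorithm, `MirrorFDP`, measures overfitting by fitting the threshold class to the mirrored p-values. For every class and every correlation matrix, it controls the false discovery proportion with probability $1-\beta$ in finite samples. When alternatives are sparse, it matches the best threshold in the class once that threshold makes $bd\exp(C\sqrt{\log n\log(1/\beta)})$ discoveries. Here $n$ is the number of hypotheses, $b$ is the unknown strength of the dependence, and $d$ is the description length of the class. Lower bounds show that the factor $bd$ is needed up to a logarithm, and that the exponential factor is needed up to the value of $C$. The latter is the price of not knowing the correlation.

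## 1 Introduction

Large studies attach features to each hypothesis, such as the position of a variant or the expression level of a gene. Xia, Zhang, Zou and Tse [18] proposed to learn a p-value threshold as a function of these features. Their algorithm, `NeuralFDR`, maximizes the number of discoveries over a neural network, estimates false discoveries by counting p-values near 1, and uses cross validation against overfitting.

Their finite-sample guarantee requires independent hypotheses, a fixed fraction of which are discovered. In genetic applications the tests are correlated and discoveries are rare. For correlated tests, [18] gives an asymptotic result that assumes weak dependence, and it names a small alternative proportion as a remaining challenge. Fithian and Lei [8, Sec. 7.3] later called adaptive weighting of dependent p-values "a major gap in the literature".

In this paper we ask whether a threshold can be learned when nothing is known about the correlation, and at what cost.

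**Contribution.** We prove a bound on false discoveries that holds simultaneously over any threshold class, under any Gaussian correlation matrix (Theorem 1). It is computed from the data and takes no dependence parameter or complexity measure as input. Optimizing under this bound matches the best threshold in the class, including in sparse problems where BH [1] has no power (Theorem 2). The conditions of Theorem 2 involve the quantity $\exp\sqrt{\log n\log(1/\beta)}$, and no valid procedure can avoid it (Theorem 3). Finally, learning can be impossible if Gaussian noise is replaced by noise that is only symmetric (Theorem 4).

**Related works.** AdaPT [12] requires independent nulls, and IHW [10] requires folds known to be independent. The bound of SABHA [13] for dependent p-values requires a well-conditioned covariance. The BY procedure [2] allows any dependence but does not learn. Conditional calibration [8] uses a known dependence model, permutation bounds [3] use the raw samples, and Oh [17] certifies positive dependence from additional sample vectors. Gaussian correlation can break BH [6, 11], and it can break the mirroring estimator badly [19].

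The work closest to ours is that of Hemerik, Solari and Goeman [9]. They use the joint symmetry of null p-values to get simultaneous bounds for constant thresholds under unknown dependence, at confidence $1/2$. We obtain any confidence level, for any class. The idea that a single histogram of z-scores carries information about correlation is due to Efron [7].

Our main proof uses the localization lemma [15], following its use for anti-concentration of polynomials [4, 16]. The form of our penalty resembles the offset Rademacher complexity [14].

## 2 Preliminaries

Hypothesis $i\le n$ has a p-value $P_i$, a feature $\mathbf X_i$, and a label $H_i$, which is $0$ for a null and $1$ for an alternative. We condition on the features. Let $\phi$ and $Q$ be the standard normal density and upper tail, and put $Z_i=Q^{-1}(P_i)$. Our model is
$$
Z_i=\mu_i+\sigma_i\xi_i,\qquad \xi\sim N(0,\Sigma),\qquad
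\begin{cases}\mu_i=0,\ \sigma_i=1&\text{if }H_i=0,\\ \mu_i\in\mathbb R,\ \sigma_i\in[0,1]&\text{if }H_i=1.\end{cases}\tag{1}
$$
The correlation matrix $\Sigma$ is arbitrary and may be singular. The parameters $(H_i,\mu_i,\sigma_i)_{i\le n}$ may be random, independently of $\xi$.

Taking $\sigma_i=1$ gives correlated one-sided z-tests. Taking $\sigma_i=0$ and random $\mu_i$ for the alternatives gives any alternative density $f_1(p|\mathbf x)$. Hence (1) contains the model of [18].

Let $\mathcal T$ be a class of rules $t(\mathbf x)\in[0,1/2]$. A rule discovers hypothesis $i$ if $P_i<t(\mathbf X_i)$, that is, if $Z_i>\tau_i:=Q^{-1}(t(\mathbf X_i))\in[0,\infty]$. Write $D(t)$ and $FD(t)$ for its numbers of discoveries and false discoveries, and put
$$
FDP(t)=\frac{FD(t)}{\max\{D(t),1\}},\qquad m(t)=\sum_{i=1}^n t(\mathbf X_i).
$$

**Definition 1.** (Validity) A procedure is *valid* if $\mathbb P(FDP>\alpha)\le\beta$ under every distribution of the form (1).

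A valid procedure has FDR at most $\alpha+\beta$.

**Motivating example.** Take $\sqrt n$ chromosomes with $\sqrt n$ variants each, and let the feature be the chromosome. Rule $t_j$ uses the threshold $n^{-1/4}$ on chromosome $j$ and $0$ elsewhere.

In the first scenario the tests are independent. Each variant on one chromosome $j^*$ is an alternative with probability $n^{-1/8}$, and its p-value is then uniform on $(0,n^{-1/4})$. The pooled p-value density is at most $1+n^{-3/8}$, so BH has no power. Yet $t_{j^*}$ makes about $n^{3/8}$ discoveries, almost all true.

In the second scenario every hypothesis is null, and each chromosome contains a block of $n^{3/8}$ perfectly correlated variants. Some block falls below $n^{-1/4}$ by chance. Every random fold contains part of it, so its rule passes cross validation although its FDP is 1.

The scenarios differ on the *other* chromosomes. In the second one, some block also falls above $1-n^{-1/4}$. We should therefore examine the mirror image of the whole class.

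## 3 Algorithm Description

For a fixed rule, $m(t)\ge\mathbb E\,FD(t)$. This estimate appears in the supplement of [18], which credits Ignatiadis. We add to it an allowance for overfitting, designed in three steps.

**First**, the mirrored noise $-\xi$ has the same law as $\xi$. The mirrored scores $-Z$, whose p-values are $1-P_i$, thus supply one control experiment with the correct correlation.

**Second**, one control experiment would ordinarily give only confidence $1/2$. To do better, we compare the mirror with its theoretical value and count deficits as well as excesses. Strongly correlated noise is unlikely to match that value closely by accident.

**Third**, we make the comparison with a convex function in place of a count, so that the effects of different correlated coordinates cannot cancel.

Fix $\beta\in(0,1)$ and a tolerance $\eta\in(0,1/5]$, and set
$$
z_n=\sqrt{2\log n},\quad \epsilon=\frac{\eta}{6(z_n+2)},\quad L=\sqrt{8\log\frac8\beta},\quad K=2+\frac{512}{\beta^2}\log^2\frac4\beta .
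$$
Let $\psi(u)=\mathbb E(G-u)_+^2$, where $G\sim N(0,1)$.

**Definition 2.** (The mirror penalty) For $y\in\mathbb R^n$, let
$$
\Delta_s(t;y)=\sum_{i=1}^n\big[(y_i-\tau_i+s)_+^2-\psi(\tau_i-s)\big],
$$
$$
\Gamma(y)=\sup_{t\in\mathcal T}\ \max_{s\in\{\epsilon,2\epsilon,3\epsilon,L\}}\Big(\frac K{\epsilon^2}|\Delta_s(t;y)|-\eta\, m(t)\Big)_+ .
$$
Terms with $\tau_i=\infty$ are zero. The *mirror penalty* is $\widehat\Gamma=\Gamma(-Z)$.

The amount by which the class overfits a vector $y$ is
$$
O(y)=\sup_{t\in\mathcal T}\big[\#\{i:y_i>\tau_i\}-(1+2\eta)m(t)-1\big].
$$

**Lemma 1.** (A small penalty and large overfitting cannot both be likely) Let $Y$ be any Gaussian vector whose coordinates have variance at most 1. For every $v>0$,
$$
\min\big\{\mathbb P(\Gamma(Y)<v),\ \mathbb P(O(Y)>v)\big\}\le\beta/2 .
$$

**Remark 1.** The lemma concerns the two marginal probabilities. It therefore still applies when $\Gamma$ and $O$ are evaluated on different copies of $Y$, however these are coupled. This lets us pass from the mirror to the discoveries.

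> **Algorithm 1** `MirrorFDP`
> 1. Compute $\widehat\Gamma$ from the mirrored scores.
> 2. Over $t\in\mathcal T$, maximize $D(t)$ subject to $(1+2\eta)m(t)+1+\widehat\Gamma\le\alpha D(t)$.
> 3. Report the discoveries of the maximizer $\hat t$. Report none if no rule is feasible.

The data are not split. Step 1 consists of eight maximizations of objectives that are sums over hypotheses. For binned thresholds with values on a grid, these can be solved exactly, one bin at a time. Validity is preserved by any upper bound in Step 1 and any feasible rule in Step 2.

## 4 Theoretical Guarantees

**FDP control under any correlation.**

**Theorem 1.** (FDP control) Under (1), for every $n$, $\Sigma$ and $\mathcal T$, with probability at least $1-\beta$,
$$
FD(t)\le(1+2\eta)m(t)+1+\widehat\Gamma\qquad\text{for all }t\in\mathcal T .
$$
In particular, `MirrorFDP` is valid.

**Matching the best threshold.** The next two conditions are used only for power. The algorithm knows neither $b$ nor $\bar\pi$.

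* **(A1)** $\|\Sigma\|_{\rm op}\le b$, and the triples $(H_i,\mu_i,\sigma_i)$ can be partitioned into independent blocks of size at most $b$.
* **(A2)** $\mathbb P(H_i=1,\ P_i>1-p)\le\bar\pi p$ for all $i$ and all $p\in(0,1]$.

Condition (A2) holds if the alternative proportion is at most $\bar\pi$ at every $\mathbf x$ and $f_1(p|\mathbf x)$ is non-increasing. For a finite class, define
$$
d=\log(8n|\mathcal T|),\qquad \Lambda=\exp\sqrt{\log n\,\log(1/\beta)} .
$$

**Theorem 2.** (Oracle power) There is a universal constant $C$ with the following property. Let $1/n\le\beta\le0.1$, and assume (A1) and (A2) with $\bar\pi\le\eta^3\Lambda^{-C}$. Put $N_0=\Lambda^Cbd/(\alpha\eta^6)$. With probability at least $1-1/n$,
$$
D(\hat t)\ge D(t)\quad\text{for every }t\in\mathcal T\text{ with } m(t)\le(1-3\eta)\alpha D(t)\text{ and }D(t)\ge N_0 .
$$
Moreover, suppose that a fixed rule $t^*\in\mathcal T$ satisfies $\mathbb E\,FD(t^*)\le(1-5\eta)\alpha\,\mathbb E D(t^*)$ and $\mathbb ED(t^*)\ge2N_0$. Then $D(\hat t)\ge D(t^*)$ with probability at least $1-2/n$.

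**Remark 2.** We have $\Lambda=n^{o(1)}$ whenever $\beta=n^{-o(1)}$. Let $\mathcal T$ be a network architecture whose weights occupy $V$ bits. Suppose that $\bar\pi\le n^{-a}$ for some $a>0$, and take $\eta=n^{-a/7}$. For large $n$, `MirrorFDP` matches every network that has marginal FDR at most $(1-5n^{-a/7})\alpha$ and at least $n^abV$ expected discoveries. Running it at level $\alpha-\beta$ with $\beta=1/\log n$ gives FDR at most $\alpha$ in finite samples under every $\Sigma$, and the benchmark level is still $\alpha-o(1)$.

**The price of unknown correlation.** Say that a sequence of instances *offers $N$ discoveries* if, with probability tending to 1, $\mathcal T$ contains a rule with $D(t)\ge N$, $m(t)/D(t)=o(1)$ and $FDP(t)=o(1)$.

**Theorem 3.** (Lower bounds) There is a universal $c>0$ with the following property. Fix $\alpha\in(0,1)$, $\beta\le0.1$, and any valid procedure. In each case below there is a sequence of instances, with $n\to\infty$, that satisfies (A1) and (A2) and offers $N$ discoveries. On these instances the procedure makes any discovery with probability at most $\sqrt\beta+o(1)$.

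1. $b=1$, $|\mathcal T|\le n$, $\bar\pi\le\Lambda^{-c}$ and $N=n^{1/4}$.
2. $b=1$, $|\mathcal T|\le n$, $\bar\pi\le n^{-2/5}$ and $N=\Lambda^c$.
3. $d=O(r\log n)$, $\bar\pi\le n^{-1/10}$ and $N=br/2$, for any prescribed integers $b\mid n$ and $r\to\infty$ with $br\le n^{9/10}$. This case holds even if $\Sigma$ is known.

**Remark 3.** Cases 1 and 2 show that both appearances of $\Lambda^C$ in Theorem 2 are sharp up to the value of $C$. Case 3 shows separately that $bd$ is sharp up to a logarithm.

If the nulls are known to be independent, a Chernoff bound gives $FD(t)\le(1+\eta)m(t)+\log(|\mathcal T|/\beta)/\eta$ for all $t$, with probability $1-\beta$. For $|\mathcal T|\le n$, a rule then needs only $O(\log n)$ discoveries to be learned. On the same independent data, a procedure that must be valid for every $\Sigma$ needs $\exp\Theta(\sqrt{\log n\log(1/\beta)})$ in the worst case.

**Theorem 4.** (Symmetry is not enough) Suppose that a procedure makes a discovery with probability at most $\beta$ whenever every $P_i$ is uniform and $(P_i)_i\overset d=(1-P_i)_i$. Then in the first scenario of Sec. 2, for some $j^*$, it makes a discovery with probability at most $2\beta+o(1)$.

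By Theorem 2, `MirrorFDP` makes $(1-o(1))n^{3/8}$ discoveries in that scenario.

## 5 Discussion

Unknown Gaussian correlation does not prevent learning a discovery threshold. The mirror image of the data reveals how far a class can overfit, and the extra cost is subpolynomial in $n$ but larger than any power of $\log n$.

The results are theoretical and have three limitations. First, the constants are large, and for a deep network Step 1 needs a certified upper bound, which gradient descent does not provide. Second, the tests are one-sided. Case 1 of Theorem 3 shows that effects in the opposite direction can make learning impossible, so two-sided tests will need further assumptions. Third, cases 1 and 2 use alternatives with $\sigma_i<1$. We do not know whether $\Lambda$ is needed when every alternative is a unit-variance shift.

---

# Supplemental Materials

## 1 Proofs of the Theoretical Results

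### 1.1 Proof of Lemma 1

Write $Y=a+Mx$ with $x\sim N(0,I_n)$, where each row of $M$ has norm at most 1. Let
$$
A=\{x:\Gamma(a+Mx)<v\},\qquad B=\{x:O(a+Mx)>v\}.
$$
Since $\tau_i\ge0$, the functions $\Delta_s(t;\cdot)$ are uniformly bounded and uniformly Lipschitz on bounded sets. So $\Gamma$ is finite and continuous. The function $O$ is a supremum of lower semicontinuous functions. Hence $A$ and $B$ are open. Suppose that both have probability greater than $\beta/2$.

*Step 1: counts at points of $A$.* For $t\in\mathcal T$, put $\delta_t=\epsilon^2(v+\eta m(t))/K$. If $y=a+Mx$ with $x\in A$, then
$$
|\Delta_s(t;y)|\le\delta_t\qquad\text{for all }t\in\mathcal T,\ s\in\{\epsilon,2\epsilon,3\epsilon,L\}.\tag{2}
$$
Consider the function
$$
\zeta(u)=\frac{(u+3\epsilon)_+^2-2(u+2\epsilon)_+^2+(u+\epsilon)_+^2}{2\epsilon^2}.
$$
It takes values in $[0,1]$, equals 1 for $u\ge-\epsilon$, and vanishes for $u\le-3\epsilon$. By (2) and Lemma 4,
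$$
\begin{aligned}
\#\{i:y_i>\tau_i-\epsilon\}&\le\sum_i\zeta(y_i-\tau_i)\le\sum_iQ(\tau_i-3\epsilon)+2\delta_t/\epsilon^2\\
&\le(1+\eta)m(t)+1+2\delta_t/\epsilon^2.
\end{aligned}\tag{3}
$$
Here we used $3\epsilon(z_n+3\epsilon+1)\le\eta/2$. Since $K\ge2$, (3) shows that $A$ and $B$ are disjoint.

*Step 2: reduction to a segment.* Apply Lemma 2 to $(\mathbb I_A-\beta/2)\phi_n$ and $(\mathbb I_B-\beta/2)\phi_n$, where $\phi_n$ is the density of $x$. The resulting segment is not a point, because $A\cap B=\emptyset$. Parametrize it by arc length $r$, and identify $A$ and $B$ with their traces on it. We obtain a probability measure $\nu$ with density $f$ such that $f(r)e^{r^2/2}$ is log-concave and
$$
\nu(A)>\beta/2,\qquad\nu(B)>\beta/2 .
$$
Along the segment, $a+Mx$ equals $y(r)=y(0)+rh$, with $|h_i|\le1$ for every $i$.

Let $F$ be the distribution function of $\nu$. Let $I=[F^{-1}(\beta/8),F^{-1}(1-\beta/8)]$, and let $\ell$ be its length. Then $B\cap I\neq\emptyset$ and $\nu(A\cap I)>\beta/4$.

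*Step 3: the interval is short.* If $r$ lies to the left of $I$ and $r'$ to its right, then
$$
f\big(\tfrac{r+r'}2\big)\ge e^{\ell^2/8}\sqrt{f(r)f(r')} .
$$
The Prékopa–Leindler inequality, applied to the two tails of $f$, gives $1\ge e^{\ell^2/8}\beta/8$. Thus $\ell\le L$.

*Step 4: three separated points of $A$.* The function $f\circ F^{-1}$ is nonnegative and concave on $(0,1)$, since its derivative is $(f'/f)\circ F^{-1}$. Hence $f(F^{-1}(p))\ge\min(p,1-p)\sup f$, and
$$
\ell=\int_{\beta/8}^{1-\beta/8}\frac{dp}{f(F^{-1}(p))}\le\frac{2\log(4/\beta)}{\sup f}.
$$
So $A\cap I$ has Lebesgue measure greater than $2\gamma$, where
$$
\gamma=\frac{\beta\ell}{16\log(4/\beta)},\qquad\text{so that}\qquad \frac{2\ell^2}{\gamma^2}=K-2 .
$$
Some residue class modulo $\gamma$ therefore meets $A\cap I$ in three points $r_1<r_2<r_3$. Their gaps are at least $\gamma$.

*Step 5: convexity.* Choose $r_0\in B\cap I$. There is a rule $t$ for which $S=\{i:y_i(r_0)>\tau_i\}$ satisfies
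$$
|S|>(1+2\eta)m(t)+1+v.\tag{4}
$$
Take the second divided difference of $r\mapsto\Delta_L(t;y(r))$ at $r_1,r_2,r_3$. By (2), it is at most $2\delta_t/\gamma^2$.

Every summand of $\Delta_L$ is convex in $r$, so its contribution is nonnegative. For $i\in S$ and $r\in I$ we have $y_i(r)-\tau_i+L>L-\ell\ge0$. That summand is then a quadratic on $I$, and it contributes exactly $h_i^2$. Hence
$$
\sum_{i\in S}\big(y_i(r_0)-y_i(r_2)\big)^2\le\ell^2\sum_{i\in S}h_i^2\le(K-2)\delta_t .
$$
So at most $(K-2)\delta_t/\epsilon^2$ indices in $S$ have $y_i(r_2)\le\tau_i-\epsilon$. The others are counted by (3) at $y(r_2)$. Therefore
$$
|S|\le(1+\eta)m(t)+1+K\delta_t/\epsilon^2=(1+2\eta)m(t)+1+v,
$$
which contradicts (4). ∎

### 1.2 Proof of Theorem 1

Condition on $(H_i,\mu_i,\sigma_i)_i$. Let $Y=-Z$ and $Y'_i=-\mu_i+\sigma_i\xi_i$. These vectors have the same Gaussian law. Since $Y_i'=Z_i$ for every null, $FD(t)\le\#\{i:Y'_i>\tau_i\}$. It suffices to show that $O(Y')\le\Gamma(Y)$ with probability at least $1-\beta$.

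Let $v^*=\sup\{v\ge0:\mathbb P(\Gamma(Y)<v)\le\beta/2\}$. This is finite, and $\mathbb P(\Gamma(Y)<v^*)\le\beta/2$ by left continuity. For every $v>v^*$, Lemma 1 gives $\mathbb P(O(Y')>v)\le\beta/2$. Letting $v\downarrow v^*$ gives $\mathbb P(O(Y')>v^*)\le\beta/2$. Outside these two events, $O(Y')\le v^*\le\Gamma(Y)$. ∎

### 1.3 Proof of Theorem 2

We begin with a product inequality. Apply Lemma 3 conditionally on the parameters, and then apply Hölder's inequality within each block of (A1). For nonnegative functions $f_i$ this gives
$$
\mathbb E\prod_if_i(Z_i)\le\prod_i\big(\mathbb Ef_i(Z_i)^b\big)^{1/b}.\tag{5}
$$

Fix $t$ and $s$. Put $Y=-Z$, $u_i=\tau_i-s\ge-L$, $U_i=(Y_i-u_i)_+^2$ and $B=8L^2$. Condition (A2), including its case $p=1$, gives
$$
|\mathbb P(Y_i>y)-Q(y)|\le\bar\pi Q(y)\qquad\text{for all }y.\tag{6}
$$

Let $u\ge-L$ and $R=(G-u-L)_+$. Since $u+L\ge0$, we have $\mathbb P(R>r)\le Q(u)e^{-r^2/2}$. On $\{G>u\}$ we also have $(G-u)^2\le2L^2+2R^2$. Thus
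$$
\mathbb E\big[e^{(G-u)^2/B};\,G>u\big]\le\frac{e^{1/4}}{1-1/(2L^2)}\,Q(u)\le2Q(u).
$$
In particular $\psi(u)\le2BQ(u)$. Together with (6), these bounds yield
$$
|\mathbb EU_i-\psi(u_i)|\le2\bar\pi BQ(u_i),\qquad\mathbb E\big[e^{U_i/B};\,U_i>0\big]\le4Q(u_i).
$$
By Lemma 4, $q:=\sum_iQ(u_i)\le\omega m(t)+1$, where $\omega=e^{L(z_n+L+1)}$.

For $x>0$ and $|\theta|\le1$ we have $e^{\theta x}\le1+\theta x+\theta^2e^x$. Hence (5) gives
$$
\mathbb E\exp\Big(\frac{\theta}{bB}\sum_i(U_i-\mathbb EU_i)\Big)\le e^{4\theta^2q/b}.
$$
Fix $\theta\in(0,1]$. Apply Markov's inequality for both signs, all four shifts and all rules. With probability at least $1-8|\mathcal T|e^{-d}=1-1/n$,
$$
|\Delta_s(t;Y)|\le(4\theta+2\bar\pi)B(\omega m(t)+1)+Bbd/\theta\qquad\text{for all }t,s .
$$
Choose $\theta=\eta\epsilon^2/(6KB\omega)$. If $\bar\pi\le\theta$, then on this event
$$
\widehat\Gamma\le1+\frac{6K^2B^2\omega}{\eta\epsilon^4}\,bd .
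$$

For $1/n\le\beta\le0.1$ we have $\Lambda\ge1/\beta\ge10$, and each of $K$, $B$, $\omega$ and $z_n+2$ is at most a universal power of $\Lambda$. So for $C$ large enough, $\theta\ge\eta^3\Lambda^{-C}$ and $1+\widehat\Gamma\le\Lambda^Cbd/\eta^5=\eta\alpha N_0$. Since $(1+2\eta)(1-3\eta)\le1-\eta$, every rule in the first claim is feasible. This proves that claim.

For the second claim, (5) gives $\mathbb Ee^{-\eta D(t^*)/b}\le\exp(-(1-e^{-\eta})\mathbb ED(t^*)/b)$. Therefore
$$
\mathbb P\big(D(t^*)\le(1-\eta)\mathbb ED(t^*)\big)\le e^{-\eta^2\mathbb ED(t^*)/(2b)}\le1/n .
$$
Also $m(t^*)\le\mathbb E\,FD(t^*)/(1-\eta)$, because $\mathbb P(H_i=1)\le\bar\pi\le\eta$. Since $1-5\eta\le(1-3\eta)(1-\eta)^2$, the first claim applies to $t^*$ outside this event. ∎

### 1.4 Proof of Theorem 3

*A global null for cases 1 and 2.* Let $z\to\infty$, and set
$$
\sigma=1/z,\quad\kappa^2=\tfrac34-\sigma^2,\quad\pi=e^{-z^2/2},\quad J=\lceil1/Q(z/\kappa)\rceil=e^{(2/3+o(1))z^2}.
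$$
Let $w=Q^{-1}(\sqrt\beta)$. For $\beta\le0.1$, $w$ is at least a universal positive multiple of $\sqrt{\log(1/\beta)}$.

There are $J$ groups of $g$ hypotheses, and the feature is the group. The class has $J$ rules, each equal to $Q(z)$ on one group and $0$ elsewhere. Let $W,W_1,\dots,W_J$ and $\xi_1',\dots,\xi_n'$ be independent standard normals. Group $j$ has the center $C_j=W/2+\kappa W_j$. Mark each hypothesis independently with probability $\pi$, and for $i$ in group $j$ set
$$
Z_i=C_j+\sigma\xi_i'\ \text{ if $i$ is marked},\qquad Z_i=\xi'_i\ \text{ otherwise}.
$$
Given the marks, $Z$ is centered Gaussian with unit variances. So a valid procedure makes a discovery with probability at most $\beta$.

Consider the event
$$
\mathcal E=\Big\{w\le W\le\sqrt{\log z},\quad\max_j\kappa W_j\ge z-\tfrac w4,\quad\min_j\kappa W_j\ge-z-\tfrac w4\Big\}.
$$
Its probability tends to $\sqrt\beta$. Hence
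$$
\mathbb P(\text{a discovery}\mid\mathcal E)\le\sqrt\beta+o(1).\tag{7}
$$
On $\mathcal E$ the largest center is at least $z+w/4$, and every center is at least $-y_0$, where $y_0=z-w/4$.

Now fix centers compatible with $\mathcal E$, and regard the marked hypotheses as alternatives. This is an instance of (1) with independent hypotheses, so $b=1$. If $g\pi\to\infty$, it offers $g\pi/2$ discoveries. Indeed, a marked score in the top group exceeds $z$ with probability tending to 1, while $m(t)=gQ(z)=o(g\pi)$.

*Case 1.* Take $g=\lceil e^{z^2}\rceil$. Then $n=e^{(5/3+o(1))z^2}$ and $g\pi/2\ge n^{1/4}$.

For an alternative, $\mathbb P(-Z_i>y)\le Q(z(y-y_0))$. For $y\le y_0$, its ratio to $Q(y)$ is at most $1/Q(y_0)$. For $y=y_0+r$ with $r>0$, the bound (8) below shows that the ratio is at most
$$
\frac{\exp\big(-z^2r^2/2+r(y_0+r+1)\big)}{Q(y_0)}\le\frac e{Q(y_0)}
$$
for large $z$. So (A2) holds with $\bar\pi=e\pi/Q(y_0)\le e^{-zw/5}\le\Lambda^{-c}$. By (7), some choice of centers has the claimed discovery probability.

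*Case 2.* Take $k=e^{zw/8}$ and $g=\lceil k/\pi\rceil$. Then $n=e^{(7/6+o(1))z^2}$ and $g\pi/2\ge\Lambda^c$. We show that the clusters with negative centers can now be dispersed without the procedure noticing.

Condition on $\mathcal E$, on $W$, and on the positive parts of all centers. The negative centers are then i.i.d. Their law $\nu$ is $N(W/2,\kappa^2)$ conditioned on $[W/2-z-w/4,\,0)$. This interval has probability at least $1/z$ for large $z$. Since $W>0$, it follows that $\nu\le z\,N(0,\kappa^2)$ as measures.

Define a new instance by giving each marked hypothesis in a negative group its own independent center from $\nu$. All hypotheses are now independent, and the top group is unchanged. Let $f_x$ be the $N(x,\sigma^2)$ density and $\bar f=\int f_x\,d\nu(x)$. Then $\bar f\le2z\phi$. An alternative with a nonnegative center has $\mathbb P(-Z_i>y)\le2Q(y)$. So (A2) holds with $\bar\pi=2z\pi\le n^{-2/5}$.

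It remains to show that the modification has total variation $o(1)$, uniformly in the conditioning. We use the standard second moment method. In a negative group, the new scores are i.i.d. with density $\rho=(1-\pi)\phi+\pi\bar f\ge\phi/2$. The $\chi^2$ divergence of the old law of this group from the new one satisfies
$$
1+\chi^2=\mathbb E\big(1+\pi^2R(X,X')\big)^g,\qquad R(x,x')=\int\frac{(f_x-\bar f)(f_{x'}-\bar f)}{\rho},
$$
where $X,X'$ are independent with law $\nu$. Here $1+\pi^2R\ge0$ and $\mathbb ER=0$.

The $N(x,s^2)$ density $f$, with $s^2<2$, satisfies
$$
\int\frac{f^2}{\phi}=\frac{e^{x^2/(2-s^2)}}{s\sqrt{2-s^2}}.
$$
Since $|X|\le y_0$, Cauchy–Schwarz gives $|R|=O(ze^{y_0^2/2})$. Thus $g\pi^2|R|=O(zke^{-zw/4})=o(1)$. Using $(1+u)^g\le e^{gu}$ and $e^u\le1+u+u^2$ for $|u|\le1$, we get $\chi^2\le(g\pi^2)^2\,\mathbb ER^2$.

Let $f_2(y,y')=\mathbb E[f_X(y)f_X(y')]$. Then
$$
\mathbb ER^2=\iint\frac{\big(f_2(y,y')-\bar f(y)\bar f(y')\big)^2}{\rho(y)\rho(y')}\le4\iint\frac{f_2(y,y')^2}{\phi(y)\phi(y')}+4\Big(\int\frac{\bar f^2}\phi\Big)^2 .
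$$
The last term is $O(z^2)$. The function $f_2$ is at most $z$ times a centered bivariate normal density whose covariance has eigenvalues $3/2-\sigma^2$ and $\sigma^2$. Applying the Gaussian integral above along the two eigenvectors shows that the first term is $O(z^3)$. Therefore
$$
J\chi^2=O(Jk^2\pi^2z^3)=e^{-(1/3+o(1))z^2}\to0 .
$$
The groups are conditionally independent, so the full divergence is at most $(1+\chi^2)^J-1\to0$. By (7), some value of the conditioning gives the required instance.

*Case 3.* Form $n/b$ independent blocks, each consisting of $b$ copies of one test. The feature is the block. A block is an alternative with probability $\pi=br/n$, and its p-value is then uniform on $(0,\sqrt\pi)$. Conditions (A1) and (A2) hold with $\bar\pi=\pi$.

Let $\mathcal T$ consist of the rules equal to $\sqrt\pi$ on at most $2r$ blocks and $0$ elsewhere. Then $d=O(r\log n)$. The rule supported on the alternative blocks shows that the instance offers $br/2$ discoveries.

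Given all p-values, each hypothesis is an alternative with probability at most $\sqrt\pi$. By Markov's inequality, any nonempty discovery set has $FDP\le\alpha$ with conditional probability at most $\sqrt\pi/(1-\alpha)=o(1)$. Validity under this one law forces the probability of a discovery to be at most $\beta+o(1)$. ∎

### 1.5 Proof of Theorem 4

Let $\mathbb P_1$ be the law of the p-values in the first scenario when $j^*$ is uniform. Let $\mathbb P_2$ be its image under $p\mapsto1-p$. Under $\mathbb P_1$, all p-values have the same density $\rho\le1/a$, where $a=1/(1+n^{-3/8})$. Hence
$$
\rho_0(p)=\frac{1-a\,(\rho(p)+\rho(1-p))/2}{1-a}
$$
is a density symmetric about $1/2$. The law $\frac a2(\mathbb P_1+\mathbb P_2)+(1-a)\rho_0^{\otimes n}$ is symmetric and has uniform marginals. So $\frac a2\,\mathbb P_1(\text{a discovery})\le\beta$. Some $j^*$ does no better than this average. ∎

### 1.6 Ancillary lemmas

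**Lemma 2.** (Localization [15]) Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals. Then there are $x_0,x_1\in\mathbb R^n$ and an affine function $l:[0,1]\to[0,\infty)$ such that
$$
\int_0^1l(r)^{n-1}g_j\big((1-r)x_0+rx_1\big)\,dr>0\qquad\text{for }j=1,2 .
$$

**Lemma 3.** (Gaussian Hölder inequality [5, Theorem 1]) Let $\xi\sim N(0,\Sigma)$ have unit variances, with $\|\Sigma\|_{\rm op}\le b$. For nonnegative measurable functions $f_i$,
$$
\mathbb E\prod_if_i(\xi_i)\le\prod_i\big(\mathbb Ef_i(\xi_i)^b\big)^{1/b}.
$$

**Lemma 4.** (Shifting a threshold) For every rule $t$ and every $s\ge0$,
$$
\sum_iQ(\tau_i-s)\le e^{s(z_n+s+1)}m(t)+1 .
$$

*Proof.* Integrating the Mills ratio bound $\phi(u)/Q(u)\le u_++1$ gives
$$
Q(u-s)\le e^{s(u+1)}Q(u)\qquad\text{for }u,s\ge0.\tag{8}
$$
Apply (8) to the terms with $\tau_i\le z_n+s$. Every other term is at most $Q(z_n)\le1/n$. ∎
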